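# Minimax Recovery of the Column Space in Knowledge-Embedded Latent Projection with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the knowledge-embedded latent projection (KELP) model of Tang, Yuan, Xia and Cai (2026), a binary $n\times p$ matrix follows a rank-$r$ logistic factor model whose column embeddings are smooth functions of external semantic embeddings. Their error bound vanishes only if $\lambda$, the order of the expected number of ones in a row, diverges. We determine how far this can be improved for the space spanned by the column embeddings. We assume fixed rank, bounded and nondegenerate factors, $n\le p$, semantic embeddings drawn uniformly from a closed connected $d$-dimensional manifold, and a Sobolev kernel of order $\beta>d/2+1$. At every sparsity level, the minimax squared error is then of order
$$\min\Big\{1,\ \big(n\min\{\lambda,\lambda^{r+1}\}\big)^{-2\beta/(2\beta+d)}+\frac1{n\lambda^{2r}}\Big\}.$$
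Thus, for $\lambda\ge1$, not knowing the row embeddings costs only a constant factor, and consistent recovery is possible exactly when $\lambda\gg n^{-1/(2r)}$. The threshold comes from a sharp identifiability result: co-occurrences of order $2r$ determine the column space, and lower orders need not. We also find the smaller exponents that hold under a rank condition on the derivative of the semantic map, and show that connectedness cannot be dropped. The results are statistical, and we make no claim about running time.

## 1 Introduction

Latent factor models describe a binary matrix through low-dimensional embeddings of its rows and columns. When columns greatly outnumber rows, each column carries little information about its own embedding. Tang et al. (2026) address this with the KELP model, in which the embedding of column $j$ is $v_j=\varphi(e_j)$. Here $e_j$ is a known semantic embedding and $\varphi$ lies in a reproducing kernel Hilbert space (RKHS).

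For a dense matrix and kernel eigenvalues decaying as $\ell^{-2\nu}$, they obtain the mean squared error $(np)^{-2\nu/(2\nu+1)}+p^{-1}$, up to logarithms, for the logits and the embeddings. For a sparse matrix with about $\lambda$ ones per row, their bound is at least of order $1/\lambda$. They give no lower bound.

**The EHR Example.** In electronic health records (EHRs), rows are patients, columns are clinical codes, and $\lambda$ is the typical length of a record. A patient with five codes cannot be embedded accurately. The code embeddings, however, are shared by all patients, so they might be learned from many short records. Doing so is difficult because each record brings its own unknown parameters, and these enter through a nonlinear link.

We find the exact order of the minimax error for the span of the column embeddings, for Sobolev kernels on a connected semantic space and under the conditions of Section 2. When $\lambda\ge1$, the rate is $(n\lambda)^{-2\nu/(2\nu+1)}$. The term $1/\lambda$ and all logarithms can therefore be removed, and nothing more can. When $\lambda<1$, two obstructions appear in the worst case:

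- Fine detail of $\varphi$ is learned at the rate allowed by the roughly $n\lambda^{r+1}$ records of length $r+1$.
- Certain global deformations of $\varphi$ are invisible in all records of length below $2r$.

An estimator based on co-occurrences of these two orders matches both lower bounds. Its analysis rests on a Lipschitz stability inequality that is uniform over the distribution of the row parameters.

Section 2 sets up the model, treats identifiability and discusses earlier work. Section 3 constructs the estimator, and Section 4 states the bounds. All proofs are in the Supplementary Material that follows Section 5.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, $D$ for the differential, and $P_S$ for the orthogonal projection onto $S$. For a map $\varphi$ and a tuple $z=(z_1,\dots,z_k)$, we put $\Sigma\varphi(z)=\sum_l\varphi(z_l)$. Positive constants $c,C$, and those implied by $\asymp$, do not depend on $n$, $p$ or the sparsity.

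## 2 The KELP Model with Short Records

Let $\mathcal E$ be a compact connected smooth Riemannian manifold of dimension $d$ without boundary, such as a sphere of normalized embeddings. Let $\mu$ be its normalized volume. Let $b_1,b_2,\dots$ be the orthonormal Laplace eigenfunctions in order of increasing frequency, and put $\|f\|_{H^\gamma}^2=\sum_\ell\ell^{2\gamma/d}\langle f,b_\ell\rangle^2$. Fix $\beta>d/2+1$ and set $\nu=\beta/d$. The Sobolev space $H^\beta$ is the RKHS of a bounded kernel with eigenvalues $\ell^{-2\nu}$.

Given $e_1,\dots,e_p\in\mathcal E$, we observe independent binary variables with
$$\mathbb P(y_{ij}=1)=\sigma\big(\rho+\alpha_i+u_i^\top\varphi(e_j)\big),\qquad \sigma(x)=\frac{e^x}{1+e^x}.\tag{1}$$
Put $s=e^\rho\le1$ and $\lambda=ps$. We treat $\rho$ as known, since a bounded error in it can be absorbed into the $\alpha_i$.

Fix a constant $M$ and an integer $\kappa$ with $r/d\le\kappa\le r$. The parameter space $\mathcal F_\kappa$ consists of the triples $(\alpha,U,\varphi)$ that satisfy:

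- **(C1)** $|\alpha_i|\le M$, $|u_i|\le M$, and $n^{-1}\sum_iu_iu_i^\top\succeq M^{-1}I_r$.
- **(C2)** $\|\varphi\|_{H^\beta}\le M$ and $\operatorname{Cov}_\mu(\varphi)\succeq M^{-1}I_r$.
- **(C3)** If $\kappa<r$, there are $z_1,\dots,z_\kappa\in\mathcal E$ with $\sum_lD\varphi(z_l)D\varphi(z_l)^\top\succeq M^{-1}I_r$.

The main case is $\kappa=r$, where (C3) is void. At the other extreme, $\kappa=1$ asks for a Jacobian of full rank at one point. Throughout,
$$m=\min\{2\kappa+1,\,2r\}.$$

Our target is the column space $S_\varphi=\operatorname{span}\{1,\varphi_1,\dots,\varphi_r\}\subset L^2(\mu)$. It determines the embeddings of all codes, observed or not, up to one invertible affine map. The centering and balancing conventions of Tang et al. leave it unchanged. With the semantic embeddings held fixed, define the Hilbert–Schmidt loss and the minimax risk
$$\mathcal L(S,S')=\|P_S-P_{S'}\|_{\rm HS}^2,\qquad \mathcal R_\kappa=\inf_{\hat S}\sup_{\mathcal F_\kappa}\mathbb E\,\mathcal L(\hat S,S_\varphi).$$
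For spaces of equal dimension, $\mathcal L(S,S')=2\|(I-P_S)P_{S'}\|_{\rm HS}^2$. Hence, under (C2),
$$\mathcal L(S_\varphi,S_\psi)\asymp\|(I-P_{S_\varphi})\psi\|_2^2.\tag{2}$$

**Identifiability.** For a compactly supported distribution $G$ of $(\alpha,u)$, define the co-occurrence function of order $k$ on $\mathcal E^k$ by
$$T_k[\varphi,G]=F_k[G]\circ\Sigma\varphi,\qquad F_k[G](t)=\int e^{k\alpha+u^\top t}\,dG .$$
Let $f_i=e^{\alpha_i+u_i^\top\varphi}$. The record $\{j:y_{ij}=1\}$ equals $J$ with probability
$$s^{|J|}\prod_{j\in J}f_i(e_j)\Big/\prod_{j\le p}\big(1+sf_i(e_j)\big).\tag{3}$$
So pooled records of length $k$ are distributed in proportion to $T_k$, with $G$ a reweighted empirical distribution of the rows.

Call a $C^1$ map $\varphi:\mathcal E\to\mathbb R^r$ *$\kappa$-spanning* if $D\Sigma\varphi$ has rank $r$ at some point of $\mathcal E^\kappa$. If $1,\varphi_1,\dots,\varphi_r$ are linearly independent, connectedness implies that the ranges of the $D\varphi(x)$ span $\mathbb R^r$. Such a map is therefore $r$-spanning. It follows that every map in $\mathcal F_\kappa$ is $\kappa$-spanning.

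**Proposition 1 (Identifiability).** *Consider $\kappa$-spanning maps $\varphi,\psi$ and compactly supported distributions $G,G'$ under which $\mathbb E\,uu^\top$ is nonsingular.*

*(a) If $T_m[\varphi,G]=T_m[\psi,G']$ on $\mathcal E^m$, then $S_\varphi=S_\psi$.*

*(b) There are such pairs, with $\varphi,\psi$ smooth, for which $T_k[\varphi,G]=T_k[\psi,G']$ for all $k<m$ but $S_\varphi\ne S_\psi$.*

**Remark 1 (Comparison with factor models and matrix completion).** Huang and Gu (2026) obtain nearly minimax rates for generalized factor models without side information. They require a diverging number of observations in each row and column. Yang and Ma (2026) treat linear observations with finite-dimensional side information.

For linear observations, two entries per row can suffice for one-sided recovery (Cao et al., 2023; Zhang et al., 2026). The same holds in sparse functional principal component analysis (Hall et al., 2006). Those arguments use the low rank of the second moment, which the link in (1) destroys. By Proposition 1, the order needed in (1) grows with the rank.

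**Remark 2 (Connection to mixtures with grouped samples).** A mixture of $K$ distributions is identified from groups of $2K-1$ samples, and in general not from smaller groups (Teicher, 1963; Rabani et al., 2014; Vandermeulen and Scott, 2019). Linear independence of the components lowers this number (Vandermeulen and Saitenmacher, 2022). Part (b) adapts the moment matching example of this literature.

Part (a) does not follow from those results, because $G$ may have any number of atoms, or none. Its proof uses a rank argument in the spirit of Koopman (1936). For $r=1$, the function $T_2$ has the form of an additive regression with unknown link, for which Horowitz and Mammen (2007) give optimal rates.

## 3 Estimation Method

### 3.1 Nearly Unbiased Estimation of the Odds

Let $\pi_i=sf_i/(1+sf_i)$ be the success probability of row $i$, viewed as a function on $\mathcal E$. Then $f_i=s^{-1}\sum_{k\ge1}\pi_i^k$. We estimate each power by a product of independent fits.

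Set $K=\lceil\log^2p\rceil$ and $Q=\lceil p/\log^6p\rceil$. Fix disjoint sets of columns $I_{l,k}$, for $l\le m$ and $k\le K$, of sizes $p_k=\lfloor p/(2mk^2)\rfloor$. Let $\hat\pi_{i,l,k}$ be the least squares fit of $(y_{ij})_{j\in I_{l,k}}$ in the span of $b_1,\dots,b_Q$. Define
$$\hat f_{i,l}=\frac1s\sum_{k=1}^K\hat\pi_{i,l,1}\cdots\hat\pi_{i,l,k},\qquad \hat T_k=\frac1n\sum_{i=1}^n\hat f_{i,1}\otimes\dots\otimes\hat f_{i,k}\quad(k\le m).$$
An individual $\hat f_{i,l}$ can be very noisy, but its bias is negligible and its noise averages out over the rows.

### 3.2 Minimum Distance Fitting

Let $\gamma_\ell=\ell^{-2(\beta-1)/d}$. These weights are summable because $\beta>d/2+1$. For a function $R$ with coefficients $R_{\boldsymbol\ell}$ in the tensor product basis, define, on $\mathcal E^{\kappa+1}$ and $\mathcal E^m$ respectively,
$$\|R\|_{(1)}^2=\sum_{\boldsymbol\ell}\gamma_{\ell_2}\cdots\gamma_{\ell_{\kappa+1}}R_{\boldsymbol\ell}^2,\qquad \|R\|_{(2)}^2=\sum_{\boldsymbol\ell}\gamma_{\ell_1}\cdots\gamma_{\ell_m}R_{\boldsymbol\ell}^2 .$$
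The first norm places no weight on the first variable. Put
$$N=n\min\{\lambda,\lambda^{\kappa+1}\},\qquad q=\lceil N^{1/(2\nu+1)}\rceil,$$
and let $\Pi_q$ project onto $b_1,\dots,b_q$ in the first variable. Our estimator is $\hat S=S_{\hat\varphi}$, where $(\hat\alpha,\hat U,\hat\varphi)$ minimizes
$$\|T_{\kappa+1}[\varphi,G]-\Pi_q\hat T_{\kappa+1}\|_{(1)}+\|T_m[\varphi,G]-\hat T_m\|_{(2)}\tag{4}$$
over $\mathcal F_\kappa$. Here $G$ is the empirical distribution of the $(\alpha_i,u_i)$. A minimizer exists because $\mathcal F_\kappa$ is compact when $\varphi$ is given the $C^1$ topology.

## 4 Theoretical Results

Write
$$\varrho_\kappa=\min\Big\{1,\ N^{-2\nu/(2\nu+1)}+\frac1{n\lambda^m}\Big\}.$$

### 4.1 Lower Bound

**Theorem 1.** *There are $M_0,n_0,c>0$, depending only on $\mathcal E,\beta,r,\kappa$, such that $\mathcal R_\kappa\ge c\varrho_\kappa$ for all $M\ge M_0$, $n\ge n_0$, $p\ge1$, $\rho\le0$ and $e_1,\dots,e_p\in\mathcal E$. For $\lambda\ge1$, this holds even if $\alpha$ and $U$ are known.*

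The proof is in Supplementary Material B. The term $1/(n\lambda^m)$ comes from the example in Proposition 1(b). For the other term, we perturb $\varphi$ locally in a direction given by the coefficients of a $\kappa$-th finite difference. This cancels the first-order change in $T_1,\dots,T_\kappa$.

### 4.2 Stability and Upper Bound

In the next theorem, (C1) is read as a condition on an arbitrary distribution of $(\alpha,u)$.

**Theorem 2.** *There is a constant $C$ such that all $(\varphi,G)$ and $(\psi,G')$ satisfying (C1)–(C3) obey*
$$\mathcal L(S_\varphi,S_\psi)^{1/2}\le C\big\|T_{\kappa+1}[\varphi,G]-T_{\kappa+1}[\psi,G']\big\|_{(1)}+C\big\|T_m[\varphi,G]-T_m[\psi,G']\big\|_{(2)}.$$

The proof, in Supplementary Material C, never recovers $G$. It uses test functions that eliminate every function of $\Sigma\varphi$, whatever its size.

**Theorem 3.** *Let $e_1,\dots,e_p$ be independent draws from $\mu$. There are constants $p_0,C$ such that, for $p\ge p_0$, the following holds on an event of probability at least $1-1/p$ that depends only on the $e_j$. For all $r\le n\le p$ and $\rho\le0$, the estimator (4) satisfies*
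$$\sup_{\mathcal F_\kappa}\mathbb E\,\mathcal L(\hat S,S_\varphi)\le C\varrho_\kappa .$$

**Corollary 3.1.** *On this event, for $M\ge M_0$ and all sufficiently large $n\le p$, we have $\mathcal R_\kappa\asymp\varrho_\kappa$ uniformly in $\rho\le0$. The same minimax rate holds for the column space of $(\mathbf 1_p,V)$ in $\mathbb R^p$, where $V$ has rows $\varphi(e_j)^\top$, under the squared Frobenius distance between projections.*

For a dense matrix, the rate is $(np)^{-2\nu/(2\nu+1)}$. The term $p^{-1}$ dominates the bound of Tang et al. once $n>p^{1/(2\nu)}$, and it is unnecessary for the column space.

**Remark 3 (Impact of sparsity).** For $\lambda\asymp1$, the bound of Tang et al. does not tend to zero, while the minimax rate is $n^{-2\nu/(2\nu+1)}$. More generally, let $\lambda=n^{-a}$ and $a_*=1/\{m+2\nu(m-\kappa-1)\}$. Then
$$\mathcal R_\kappa\asymp\begin{cases}(n\lambda)^{-2\nu/(2\nu+1)},&a\le0,\\ (n\lambda^{\kappa+1})^{-2\nu/(2\nu+1)},&0\le a\le a_*,\\ 1/(n\lambda^m),&a_*\le a\le1/m,\\ 1,&a\ge1/m.\end{cases}$$
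Under (C1)–(C2) alone, consistency as $n\to\infty$ is possible exactly when $e^\rho\gg p^{-1}n^{-1/(2r)}$. If $2\le r\le d$ and (C3) holds with $\kappa=1$, the threshold is $p^{-1}n^{-1/3}$, whatever the rank.

### 4.3 Disconnected Semantic Spaces

If the semantic embeddings form enough separate clusters, no threshold of the form $\lambda=n^{-a}$ with $a>0$ exists.

**Proposition 2.** *Suppose instead that $\mathcal E$ has at least $r+2$ connected components, and let $M$ and $n$ be sufficiently large. For each integer $k\ge1$ there is $c_k>0$ such that, for all $e_1,\dots,e_p$, we have $\mathcal R_r\ge c_k$ whenever $n\lambda^k\le c_k$.*

## 5 Discussion

On a connected semantic space, smoothness makes the column space identifiable from co-occurrences of bounded order. That order sets the exact sparsity threshold for recovering it.

The results have several limits. They concern the span of the column embeddings, and not its balanced normalization or the row embeddings. The constant in Theorem 2 comes from compactness, so its dependence on $r$, $d$ and $M$ is not explicit. We do not give an efficient algorithm for (4), and we do not determine whether the likelihood estimator of Tang et al. attains our rate. The upper bound does not cover $\beta\le d/2+1$ or a misspecified semantic map. The lower bound uses compactly supported perturbations and does not cover Gaussian kernels.

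## Supplementary Material

We use three standard facts. The first is due to Hörmander (1968). For the other two, see Taylor (2011, Chapter 13).

- **(S1)** $\sup_x\sum_{\ell\le L}b_\ell(x)^2\le CL$ for all $L\ge1$.
- **(S2)** Our norms are equivalent to the usual Sobolev norms. The space $H^\beta$ embeds compactly in $C^1$, and $H^{\beta-1}$ is an algebra.
- **(S3)** For real $f$ in a bounded subset of $H^\beta$ and smooth $F$, we have $\|F\circ f\|_{H^\beta}\le C\|F\|_{C^{\lceil\beta\rceil+1}}$. The last norm is taken on a fixed large interval.

### A Proof of Proposition 1(a)

Call a smooth $F:\mathbb R^r\to\mathbb R$ *nondegenerate* if the values of $\nabla F$ on every nonempty open set span $\mathbb R^r$. Each $F_k[G]$ is nondegenerate. Indeed, if $a^\top\nabla F_k[G]$ vanishes on an open set, another derivative gives $\int(a^\top u)^2e^{k\alpha+u^\top t}dG=0$, so $a=0$.

**Lemma 1.** *Let $\psi,h:\mathcal E\to\mathbb R^r$ be $C^1$, and let $\eta$ be one of these two maps. Assume that $\psi$ and $\eta$ are $\kappa$-spanning and that $F$ is nondegenerate. Suppose that at every $z\in\mathcal E^m$ where $D\Sigma\psi$ has rank $r$, some $v\in\mathbb R^r$ satisfies*
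$$a^\top Dh(z_l)=v^\top D\psi(z_l)\quad(l\le m),\qquad\text{where } a=\nabla F(\Sigma\eta(z)).\tag{5}$$
*Then $S_h\subset S_\psi$.*

*Proof.* First let $\kappa<r$, so that $m=2\kappa+1$. Write $z=(z',z'',x)\in\mathcal E^\kappa\times\mathcal E^\kappa\times\mathcal E$. Fix $z'$ at which $D\Sigma\psi(z')$ has a right inverse $R$, and put $B=D\Sigma h(z')R$.

The first $\kappa$ equations in (5) give $v^\top=a^\top B$. The last then gives $a^\top\{Dh(x)-BD\psi(x)\}=0$. As $z''$ varies, $\Sigma\eta(z)$ covers an open set, so the vectors $a$ span $\mathbb R^r$. Thus $Dh=BD\psi$ everywhere, and $h-B\psi$ is constant by connectedness.

Now let $\kappa=r$, so that $m=2r$. Let $W$ be $S_h+S_\psi$ modulo constants, which has dimension at most $2r$. By connectedness, no nonzero element of $W$ has identically zero differential. Choosing points one at a time, we find $z\in\mathcal E^{2r}$ such that $f\mapsto(Df(z_l))_{l\le2r}$ is injective on $W$.

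This injectivity holds on an open set of $z$. On that set, both $D\Sigma\psi$ and $D\Sigma\eta$ have rank $r$, and (5) says that $a^\top h-v^\top\psi$ is constant. Again $\Sigma\eta(z)$ covers an open set, so the vectors $a$ span $\mathbb R^r$. ∎

For Proposition 1(a), differentiate the identity $F_m[G](\Sigma\varphi)=F_m[G'](\Sigma\psi)$. This gives (5) with $h=\eta=\varphi$, so $S_\varphi\subset S_\psi$. Both spaces have dimension $r+1$. Part (b) is proved in Section B.2. ∎

### B Proofs of the Lower Bounds

#### B.1 Preliminaries

Throughout this section, $\alpha_i=0$. We write $\mathrm{Hel}^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$.

**Reduction to testing.** We use Assouad's argument in the following form. For $\omega\in\{\pm1\}^q$, let $\varphi^\omega$ satisfy (C2)–(C3). Draw $U$ from a prior under which (C1) fails with probability at most $1/8$, and let $\mathbb P_\omega$ be the law of the data. Let $\omega^\ell$ be $\omega$ with its $\ell$-th sign flipped, and let $d_H$ be Hamming distance. Suppose that, for all $\omega,\omega'$,
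$$\mathcal L(S_{\varphi^\omega},S_{\varphi^{\omega'}})\ge\Delta\,\frac{d_H(\omega,\omega')}q,\qquad\sum_{\ell\le q}\mathrm{Hel}^2(\mathbb P_\omega,\mathbb P_{\omega^\ell})\le\frac q4.\tag{6}$$
Then $\mathcal R_\kappa\ge\Delta/32$.

To see this, let $\hat\omega$ index the space nearest to $\hat S$. The triangle inequality gives $\mathcal L(\hat S,S_{\varphi^\omega})\ge\Delta\, d_H(\hat\omega,\omega)/(4q)$. The average total variation distance between neighbors is at most $1/2$, so $\mathbb E\,d_H(\hat\omega,\omega)\ge q/4$ for uniform $\omega$. The event that (C1) fails contributes at most $q/8$ to this expectation.

**Priors for $\lambda\le1$.** Take finitely many bounded vectors $u_a$, called types, with weights $w_a$ summing to one. The weights are bounded below on a fixed set of types that spans $\mathbb R^r$. For bounded $\varphi$, put
$$f_a=e^{u_a^\top\varphi},\qquad T(J)=\sum_aw_a\prod_{j\in J}f_a(e_j).$$
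Give each row, independently, type $a$ with probability proportional to $w_a\prod_j(1+sf_a(e_j))$. These products lie in $[1,C]$. Hence (C1) fails with probability at most $1/8$ when $M$ and $n$ are large.

By (3), a record equals $J$ with probability proportional to $s^{|J|}T(J)$. For two such systems, with functions $T$ and $\bar T$, the laws of the data satisfy
$$\mathrm{Hel}^2\le4n\sum_J(Cs)^{|J|}\{T(J)-\bar T(J)\}^2.\tag{7}$$
Indeed, let $x_J=(s^{|J|}T(J))^{1/2}$ and define $\bar x$ likewise. Since $|x|\ge x_\emptyset=1$, the Hellinger distance for one row is $\big|x/|x|-\bar x/|\bar x|\big|\le2|x-\bar x|$. Now use $T(J)\ge c^{|J|}$ and subadditivity of $\mathrm{Hel}^2$ over rows. We also use
$$\sum_{|J|\ge k}(Cs)^{|J|}\le\sum_{l\ge k}\frac{(C\lambda)^l}{l!}\le e^C\lambda^k.\tag{8}$$

**A base space.** Let $g:\mathcal E\to[0,1]$ be smooth, nonconstant, and zero on a small closed coordinate ball $\mathcal B$. Its range is an interval. By Sard's theorem, there are points $z_0,\dots,z_\kappa$ with distinct positive values of $g$ and with $Dg(z_l)\ne0$.

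The Cauchy matrix $\big(a/(1+ag(z_l))\big)_{a,l=1}^\kappa$ is invertible. So the functions $\log(1+ag)$, $1\le a\le\kappa$, have linearly independent tuples of differentials at $(z_1,\dots,z_\kappa)$. Since $\kappa d\ge r$, we can extend these to $r$ independent tuples using smooth functions $g_1,\dots,g_{r-\kappa}$ that vanish on $\mathcal B$ and near $z_0$. Put
$$S^0=\operatorname{span}\{1,\ \log(1+g),\dots,\log(1+\kappa g),\ g_1,\dots,g_{r-\kappa}\}.$$
Any fixed $\varphi^0$ with $S_{\varphi^0}=S^0$ is $\kappa$-spanning. For large $M$, it and all its small $H^\beta$ perturbations satisfy (C2)–(C3).

#### B.2 The global deformation and Proposition 1(b)

We arrange that $\kappa+1$ of the types have $f_a=e^{g_*}(1+\theta_ag)$, for $a=0,\dots,\kappa$.

- If $\kappa<r$, take $g_*=g_1$ and $\varphi=(\log f_0,\dots,\log f_\kappa,g_2,\dots,g_{r-\kappa})$. The types are the standard basis vectors.
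- If $\kappa=r$, take $g_*=0$, freeze $\theta_0=0$, and let $\varphi=(\log f_1,\dots,\log f_r)$. The types are $0$ and the standard basis vectors.

Start from equal weights and $\theta_a=a$, where $S_\varphi=S^0$. In both cases, $(w_a,\theta_a)_{0\le a\le\kappa}$ contains $m+1$ free parameters. Map them to the moments $\sum_{a=0}^\kappa w_a\theta_a^k$, for $0\le k\le m$.

The Jacobian of this map is nonsingular. A linear relation among its rows would give a nonzero polynomial of degree at most $m$ with $m+1$ zeros, counted with multiplicity. Hence there is a smooth curve of parameters, indexed by small $t$, along which the moments of order below $m$ are constant and the $m$-th moment increases by $t$. All other weights stay fixed.

Some derivative $\dot\theta_a$ is nonzero at $t=0$. Otherwise $\sum_a\dot w_aa^k=0$ for $0\le k\le\kappa$, because $\kappa<m$. This forces $\dot w=0$, which is impossible.

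The corresponding component of $\dot\varphi$ is $\dot\theta_ag/(1+ag)$. It does not belong to $S^0$. If it did, restricting to a neighborhood of $z_0$ and differentiating in $y=g$ would give an identity of rational functions
$$(1+ay)^{-2}=\sum_{l=1}^\kappa\frac{c_l}{1+ly}.$$
The right side has only simple poles and vanishes at infinity. The left side has a double pole or is the constant $1$. So no such identity exists, and (2) gives $\mathcal L(S_{\varphi^0},S_{\varphi^t})\ge ct^2$ for small $t$.

The product $\prod_{l\le k}(1+\theta g(x_l))$ is a polynomial in $\theta$ of degree at most $k$. So $T_k$ is constant along the curve for every $k<m$. This proves Proposition 1(b).

For $|J|\ge m$, the value $T(J)$ changes by at most $C^{|J|}|t|$. For $\lambda\le1$, (7) and (8) then give $\mathrm{Hel}^2\le Cn\lambda^mt^2$. Apply (6) with a single sign and $t^2=c\min\{1,1/(n\lambda^m)\}$ to obtain
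$$\mathcal R_\kappa\ge c\min\{1,1/(n\lambda^m)\}\qquad(\lambda\le1).\tag{9}$$

#### B.3 Local perturbations and Theorem 1

If $\lambda\le1$ and $n\lambda^m\le\max\{1,N^{2\nu/(2\nu+1)}\}$, then (9) proves the theorem. In all other cases $N\ge1$, and it suffices to show $\mathcal R_\kappa\ge cN^{-2\nu/(2\nu+1)}$. Take $q=\lceil N^{1/(2\nu+1)}\rceil$ and $\epsilon=c_0q^{-\nu}$, with $c_0$ small. Then
$$N\epsilon^2\le c_0^2q,\qquad\text{and, if }\lambda\le1,\quad n\lambda^{2\kappa}\ge n\lambda^m\ge q/2.\tag{10}$$

**Construction.** Identify $\mathbb R^r$ with $\mathcal Z\oplus\mathbb R^{r-\kappa}$, where $\mathcal Z=\{x\in\mathbb R^{\kappa+1}:\sum_{a=0}^\kappa x_a=0\}$. Use $r+1$ equally weighted types, namely the vectors representing the $\kappa+1$ coordinate functionals on $\mathcal Z$ and the $r-\kappa$ remaining coordinates. Let $\bar g$ be the average of $\log(1+ag)$ over $0\le a\le\kappa$, and put
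$$\varphi^0=\big((\log(1+ag)-\bar g)_{a=0}^\kappa,\ g_1,\dots,g_{r-\kappa}\big).$$
Then $S_{\varphi^0}=S^0$.

Let $\delta_a=(-1)^a\binom\kappa a$. We have $\sum_a\delta_aa^k=0$ for $0\le k<\kappa$, and in particular $\delta\in\mathcal Z$. The function $\Lambda(y)=\sum_ae^{\delta_ay}$ has a nondegenerate minimum at $0$. So there is a smooth $\tau$ near $0$ with
$$\tau(0)=0,\qquad\tau'(0)>0,\qquad\Lambda(\tau(y))=\Lambda(0)+y^2.$$

Let $\chi_1,\dots,\chi_q$ be copies of a fixed smooth bump of height one, rescaled to width of order $q^{-1/d}$, with disjoint supports in $\mathcal B$. Define
$$h_\omega=\tau\Big(\epsilon\sum_\ell\omega_\ell\chi_\ell\Big),\qquad\varphi^\omega=\varphi^0+(\delta h_\omega,0).$$
For integers $k\ge0$, we have $\|h_\omega\|_{C^k}\le C_k\epsilon q^{k/d}$. Interpolation gives $\|h_\omega\|_{H^\beta}\le Cc_0$, so (C2)–(C3) hold.

**Separation.** Elements of $S^0$ are continuous and constant on $\mathcal B$, so they are determined by their values outside $\mathcal B$. There $\varphi^\omega=\varphi^0$. Hence $\|f\|_{L^2(\mathcal B^c)}\ge c\|f\|_2$ for all $f\in S_{\varphi^\omega}$. For such $f$, and any $h$ supported in $\mathcal B$,
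$$\|h-f\|_2\ge\max\{c\|f\|_2,\ \|h\|_2-\|f\|_2\}\ge c'\|h\|_2 .$$
Take $h=h_{\omega'}-h_\omega$ and use (2). This gives the first part of (6) with $\Delta=c\epsilon^2$.

**The case $\lambda\ge1$.** Assign the types to the rows deterministically, in nearly equal numbers. Each entry is affected by at most one sign, and its squared Hellinger distance under a flip is at most $Cs\epsilon^2$. The sum in (6) is therefore at most $CN\epsilon^2\le Cc_0^2q$.

**The case $\lambda<1$.** Use the prior of Section B.1. Up to a term free of $\omega$, the value $T(J)$ equals $\Lambda_J\big(\sum_{j\in J}h_\omega(e_j)\big)$, where
$$\Lambda_J(y)=\frac1{r+1}\sum_{a=0}^\kappa e^{\delta_ay}\prod_{j\in J}e^{-\bar g(e_j)}\big(1+ag(e_j)\big).$$
Flipping $\omega_\ell$ can change $T(J)$ only if some $e_j$ with $j\in J$ lies in the support of $\chi_\ell$. At that point $g=0$, so the product has degree at most $|J|-1$ in $a$. There are three cases.

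- If $|J|=1$, then $\Lambda_J=\Lambda/(r+1)$. There is no change, because $\Lambda\circ\tau$ is even.
- If $2\le|J|\le\kappa$, then $\Lambda_J'(0)=0$. The change is at most $C\epsilon^2$.
- If $|J|>\kappa$, the change is at most $C^{|J|}\epsilon$.

Each $J$ is affected by at most $|J|$ signs. By (7), (8) and (10), the sum in (6) is at most
$$C\big(n\lambda^2\epsilon^4+N\epsilon^2\big)=C\Big(\frac{(N\epsilon^2)^2}{n\lambda^{2\kappa}}+N\epsilon^2\Big)\le C(2c_0^4+c_0^2)\,q .$$

For small $c_0$, (6) holds in both ranges of $\lambda$. Thus $\mathcal R_\kappa\ge c\epsilon^2$, which proves Theorem 1. ∎

#### B.4 Proof of Proposition 2

Let $\iota_1,\dots,\iota_r$ be the standard basis of $\mathbb R^r$. Let $\varphi^\theta$ equal $0,\iota_1,\dots,\iota_r$ on the first $r+1$ components and $\theta\iota_1$ on the others. An affine map that fixes $0,\iota_1,\dots,\iota_r$ is the identity, so distinct values of $\theta$ give distinct spaces.

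For $|J|<k$, the value $T(J)$ is one of the numbers $\sum_aw_ae^{u_a^\top t}$. Here $t=k_0\theta\iota_1+\sum_{l=1}^rk_l\iota_l$, and the $k_l$ are nonnegative integers with sum below $k$. At $\theta=\sqrt2$ these vectors $t$ are distinct, so the functions $u\mapsto e^{u^\top t}$ are linearly independent on the unit ball.

We can therefore choose finitely many types in that ball, including every $\iota_l$, so that the linear map from the weights to these numbers is onto. Start from positive weights that give each $\iota_l$ mass at least $1/(2r)$. For $\theta$ near $\sqrt2$, the map has a uniformly bounded right inverse. So for some $\theta\ne\sqrt2$, a small change of the weights restores all these numbers, including the total mass.

The two systems have the same $T(J)$ for $|J|<k$. By (7) and (8), $\mathrm{Hel}^2\le Cn\lambda^k$. The distance between their column spaces is positive and does not depend on $n$, $p$ or $\rho$. Apply (6) with a single sign. ∎

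### C Proof of Theorem 2

We argue by contradiction along a normalized sequence, as is usual for inverse bounds in finite mixtures (Chen, 1995; Wei and Nguyen, 2020). Here both unknowns are infinite-dimensional, so compactness of the normalized differences has to be proved. This is done in Step 2.

**Step 1: linearization.** Suppose the theorem fails. By (2), there is a sequence of pairs, whose index we suppress, with $\epsilon=\|(I-P_{S_\varphi})\psi\|_2>0$ and
$$\|R_{\kappa+1}\|_{(1)}+\|R_m\|_{(2)}\to0,\qquad R_k=\frac{T_k[\psi,G']-T_k[\varphi,G]}\epsilon.\tag{11}$$
Along a subsequence, $\varphi$ and $\psi$ converge in $C^1$, and $G$ and $G'$ converge weakly. We mark limits by $\infty$. They satisfy (C1)–(C3). Since $\epsilon$ is bounded, the two limits have the same $T_m$. Proposition 1(a) gives $S_{\varphi_\infty}=S_{\psi_\infty}$.

Put $\tilde\varphi=P_{S_\varphi}\psi$ and $h=(\psi-\tilde\varphi)/\epsilon$. By (C2), $\tilde\varphi$ is bounded in $H^\beta$, converges to $\psi_\infty$ in $C^1$, and is eventually an invertible affine image of $\varphi$. Moreover,
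$$\|h\|_2=1,\qquad h\perp S_{\tilde\varphi},\qquad\|\epsilon h\|_\infty\to0.\tag{12}$$

Write $F_k=F_k[G']$. These functions converge locally uniformly, with all derivatives, to a nondegenerate $F_{k,\infty}$. Since $T_k[\varphi,G]$ is a smooth function of $\Sigma\tilde\varphi$, Taylor's formula gives
$$R_k=\Delta_k(\Sigma\tilde\varphi)+\nabla F_k(\Sigma\tilde\varphi)^\top\Sigma h+o_{L^2}(1).\tag{13}$$
The remainder is bounded pointwise by $C\|\epsilon h\|_\infty|\Sigma h|$. The function $\Delta_k$ is smooth, but we have no bound on its size.

**Step 2: a subsequence of $h$ converges in $L^2$ to a $C^1$ map.** Choose $z^*\in\mathcal E^\kappa$ where $D\Sigma\psi_\infty$ has rank $r$, and put $t^*=\Sigma\psi_\infty(z^*)$. In a product chart centered at $z^*$, split the coordinates as $(y,y')\in\mathbb R^r\times\mathbb R^{\kappa d-r}$ so that $\partial_y\Sigma\psi_\infty(z^*)$ is invertible.

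The inverse function theorem and $C^1$ convergence provide a cube in $y$, a neighborhood of $y'=0$, and $\delta>0$ with the following property. For all late terms of the sequence and all $y'$ in that neighborhood, the map $y\mapsto\Sigma\tilde\varphi(y,y')$ is injective on the cube, has Jacobian of constant sign, and maps the half-size cube over the ball $B(t^*,2\delta)$.

Define $\zeta$ by
$$\zeta\,d\mu^\kappa=\chi_1(y)\chi_2(y')\,|\det\partial_y\Sigma\tilde\varphi|\,dy\,dy'.$$
Here $\chi_1$ and $\chi_2$ are products of smooth univariate cutoffs supported in these sets, with $\chi_1=1$ on the half-size cube and $\int\chi_2=1$. If $\kappa d=r$, omit $y'$ and $\chi_2$. A change of variables gives
$$\int f(\Sigma\tilde\varphi)\,\zeta\,d\mu^\kappa=\int f(t)\,dt\tag{14}$$
for continuous $f$ supported in $B(t^*,2\delta)$.

Fix $x^*\in\mathcal E$ and a neighborhood $\mathcal N$ of it on which, eventually, $|\tilde\varphi-\psi_\infty(x^*)|<\delta$. For smooth $\chi$ supported in $B(\psi_\infty(x^*)+t^*,\delta)$, put
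$$g_x(z)=\chi\big(\tilde\varphi(x)+\Sigma\tilde\varphi(z)\big)\,\zeta(z).$$

The functions $g_x$ are uniformly bounded in the Hilbert tensor power $(H^{\beta-1})^{\otimes\kappa}$. To see this, expand the determinant. By (S2), $\zeta$ is a finite sum of tensor products with factors bounded in $H^{\beta-1}$. Fourier inversion writes $g_x$ as an integral of $\zeta(z)\prod_le^{\mathrm i\xi^\top\tilde\varphi(z_l)}$ against a weight of modulus $C|\hat\chi(\xi)|$. By (S2)–(S3), the norm of the integrand grows at most polynomially in $\xi$, while $\hat\chi$ decays faster than any power.

By duality and (11), the function $x\mapsto\int R_{\kappa+1}(x,z)g_x(z)\,d\mu^\kappa(z)$ tends to zero in $L^2$. Insert (13) and apply (14). This gives
$$\int\chi\Delta_{\kappa+1}+\Big(\int\chi\nabla F_{\kappa+1}\Big)^\top h(x)+\Phi(\tilde\varphi(x))\to0\quad\text{in }L^2(\mathcal N),\tag{15}$$
where
$$\Phi(v)=\int(\chi\nabla F_{\kappa+1})\big(v+\Sigma\tilde\varphi(z)\big)^\top\Sigma h(z)\,\zeta(z)\,d\mu^\kappa(z).$$

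Since $\|h\|_2=1$, the functions $\Phi$ are bounded in $C^2$. The first term of (15) does not depend on $x$. It is bounded, because the other two terms are bounded in $L^2(\mathcal N)$. Put $a=\int\chi\nabla F_{\kappa+1,\infty}$. By the Arzelà–Ascoli theorem, a subsequence of $a^\top h$ converges in $L^2(\mathcal N)$ to a $C^1$ function.

By nondegeneracy, $r$ choices of $\chi$ give linearly independent vectors $a$. Finitely many sets $\mathcal N$ cover $\mathcal E$. So along a subsequence, $h\to h_\infty$ in $L^2$ with $h_\infty\in C^1$. By (12),
$$\|h_\infty\|_2=1,\qquad h_\infty\perp S_{\psi_\infty}.\tag{16}$$

**Step 3: the limit lies in $S_{\psi_\infty}$.** Take any product chart of $\mathcal E^m$ and any $r+1$ of its coordinates. For a $C^1$ function $f$, let $Zf$ be the Jacobian determinant of $(\Sigma\tilde\varphi,f)$ in these coordinates. Define $Z_\infty$ in the same way with $\psi_\infty$.

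Let $\chi$ be a product of smooth compactly supported functions of the individual points $z_l$. With Lebesgue measure in the chart,
$$\int f\,Z\chi=-\int\chi\,Zf.\tag{17}$$
This is the identity $\int Z(f\chi)=0$. It follows from Stokes' theorem for smooth maps and extends to $C^1$ maps by approximation. It also holds for $Z_\infty$.

As in Step 2, $Z\chi$ divided by the density of $\mu^m$ is bounded in $(H^{\beta-1})^{\otimes m}$. Thus $\int R_m\,Z\chi\to0$ by (11). Since $Z$ annihilates every smooth function of $\Sigma\tilde\varphi$, (17) shows that the term $\Delta_m(\Sigma\tilde\varphi)$ in (13) contributes exactly zero. Passing to the limit gives
$$\int R_\infty\,Z_\infty\chi=0,\qquad R_\infty=\nabla F_{m,\infty}(\Sigma\psi_\infty)^\top\Sigma h_\infty .$$

By (17), and because $\chi$ is arbitrary, $Z_\infty R_\infty=0$. So all minors of order $r+1$ of $D(\Sigma\psi_\infty,R_\infty)$ vanish. Wherever $D\Sigma\psi_\infty$ has rank $r$, the differential $DR_\infty$ is a combination of its rows. By the product rule, so is $\nabla F_{m,\infty}(\Sigma\psi_\infty)^\top D\Sigma h_\infty$.

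This is (5) with $\eta=\psi=\psi_\infty$. Lemma 1 puts every component of $h_\infty$ in $S_{\psi_\infty}$, which contradicts (16). ∎

### D Proofs of Theorem 3 and Corollary 3.1

**The design event.** Let $I$ be $\{1,\dots,p\}$ or one of the sets $I_{l,k}$. Write $\|f\|_I^2=|I|^{-1}\sum_{j\in I}f(e_j)^2$, and let $\Gamma_L$ be the Gram matrix of $b_1,\dots,b_L$ for this norm. By (S1) and the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1),
$$\mathbb P\big(\Gamma_L\not\succeq\tfrac12I_L\big)\le Le^{-c|I|/L},\qquad\mathbb P\big(\|\Gamma_L\|_{\rm op}>x\big)\le Le^{-cx|I|/L}\quad(x\ge2).$$
We have $|I|/Q\ge c\log^2p$. For large $p$, a union bound shows that, with probability at least $1-1/p$, every such $I$ satisfies
$$\Gamma_Q\succeq\tfrac12I_Q,\qquad\|\Gamma_{2^tQ}\|_{\rm op}\le(t+1)2^{t+1}\quad(t=0,1,\dots).$$

We work on this event. Following Krieg and Ullrich (2021), split $f-\Pi_Qf$ into dyadic frequency blocks. Since $\nu>1/2$,
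$$\|f-\Pi_Qf\|_I\le\sum_{t\ge1}\sqrt{(t+1)2^{t+1}}\,(2^{t-1}Q)^{-\nu}\|f\|_{H^\beta}\le CQ^{-\nu}\|f\|_{H^\beta}.\tag{18}$$
The same splitting and (S1) give $\|f-\Pi_Qf\|_\infty\le CQ^{1/2-\nu}\|f\|_{H^\beta}$.

**Lemma 2.** *Uniformly over $\mathcal F_\kappa$, over $i$ and $l$, and over functions $b$ with $\|b\|_2=1$,*
$$\|\mathbb E\hat f_{i,l}-f_i\|_2\le CQ^{-\nu},\qquad\operatorname{Var}\langle\hat f_{i,l},b\rangle\le C/\lambda .$$

*Proof.* Drop the indices $i$ and $l$. By (S3), $\|\pi\|_{H^\beta}\le Cs$. The mean $\bar\pi_k=\mathbb E\hat\pi_k$ is the projection of $\pi$ onto $b_1,\dots,b_Q$ in the empirical norm. So (18) gives
$$\|\bar\pi_k-\Pi_Q\pi\|_2\le\sqrt2\,\|\pi-\Pi_Q\pi\|_I\le CsQ^{-\nu}.$$
Hence $\|\bar\pi_k-\pi\|_2\le CsQ^{-\nu}$ and, by (S1), $\|\bar\pi_k-\pi\|_\infty\le CQ^{1/2-\nu}$.

The coefficient vector of $\hat\pi_k$ has covariance at most $(Cs/p_k)I_Q$. By (S1), its pointwise variance is at most $CQ/p_k\le C/\log^2p$. Also, $\pi$ is bounded away from one. So for large $p$ there is a constant $\vartheta<1$ with $\|\pi\|_\infty\le\vartheta$ and $\sup_x\mathbb E\hat\pi_k(x)^2\le\vartheta^2$.

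By independence and telescoping, the bias of $\hat f$ has $L^2$ norm at most
$$C\sum_kk\vartheta^{k-1}Q^{-\nu}+C\vartheta^K\le CQ^{-\nu}.$$
The Efron–Stein inequality, applied to the independent factors, gives
$$\operatorname{Var}\langle\hat\pi_1\cdots\hat\pi_k,b\rangle\le\sum_{a\le k}\frac{Cs}{p_a}\,\mathbb E\Big\|b\prod_{a'\le k,\ a'\ne a}\hat\pi_{a'}\Big\|_2^2\le Ck^3\vartheta^{2(k-1)}\frac sp .$$
Summing the standard deviations over $k$ and dividing by $s$ gives $C/\sqrt{ps}$. ∎

**Proof of Theorem 3.** The loss is bounded, so we may assume $N\ge1$. Let $T_k$ denote the true co-occurrence function. The $\hat f_{i,l}$ are independent, so Lemma 2 gives $\|\mathbb E\hat T_k-T_k\|_2\le CQ^{-\nu}$.

Each coefficient of $\hat T_k$ is an average of $n$ independent products. Each product has $k$ independent factors, with bounded means and variances at most $C/\lambda$. The coefficient therefore has variance at most $C(\lambda^{-1}+\lambda^{-k})/n$.

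By (S3), $\|T_{\kappa+1}-\Pi_qT_{\kappa+1}\|_2\le Cq^{-\nu}$. Since $\sum_\ell\gamma_\ell<\infty$, the criterion (4) at the true parameter has second moment at most
$$C\Big(\frac qN+q^{-2\nu}+\frac1{n\lambda}+\frac1{n\lambda^m}+Q^{-2\nu}\Big).$$
We have $N\le n\lambda\le p^2$ and $2/(2\nu+1)<1$. It follows that, uniformly as $p\to\infty$,
$$Q^{-2\nu}=o\big(N^{-2\nu/(2\nu+1)}\big).\tag{19}$$
The second moment is thus at most $C\{N^{-2\nu/(2\nu+1)}+1/(n\lambda^m)\}$.

The criterion at the minimizer is no larger than at the true parameter. The triangle inequality and Theorem 2 complete the proof. ∎

**Proof of Corollary 3.1.** The first claim combines Theorems 1 and 3. For the second, take $I=\{1,\dots,p\}$. By (18) and the bounds on $\Gamma_Q$, each of $\|f\|_I$ and $\|f\|_2$ is at most $\sqrt2$ times the other plus $CQ^{-\nu}\|f\|_{H^\beta}$.

For large $p$, the empirical covariance of any $\varphi$ satisfying (C2) is therefore bounded above and below. So (2) also holds in $\mathbb R^p$. In either norm, the best affine approximation of $\psi$ by $\varphi$ has bounded coefficients. On the parameter space, each of the two losses is thus at most $C$ times the sum of the other and $Q^{-2\nu}$.

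Any estimator can be moved to the nearest space of the model, at the cost of a factor of four in the loss. Finally, $Q^{-2\nu}=o(\varrho_\kappa)$ by (19). ∎
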